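\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,vlined,linesnumbered]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bd}{\mathbf{d}}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\dist}{dist}

\newtheorem{assum}{Assumption}
\newtheorem{definition}[assum]{Definition}
\newtheorem{theorem}[assum]{Theorem}
\newtheorem{remark}[assum]{Remark}
\newtheorem{lemma}[assum]{Lemma}
\newtheorem{coro}[assum]{Corollary}
\newtheorem{problem}[assum]{Problem}

\begin{document}
\title{Robust LTL synthesis on a grid that scales with the square root of the sampling period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fine a symbolic abstraction must be to solve a Linear Temporal Logic (LTL) control problem for a disturbed nonlinear system in $\R^n$, sampled with a small period $\tau$.
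To find a controller whenever the problem is feasible with a margin $\eps$, the usual abstractions take cells of size proportional to $\eps\tau$.
We show that a lattice with spacing proportional to $\eps\sqrt\tau$ is sufficient for every system with compact input sets and a one-sided Lipschitz vector field, without any stability or controllability assumption.
The symbols are overlapping balls, and the controller decides at each step how the reachable set is split among them.
The second contribution is a pair of worst-case lower bounds.
On this class, which includes stiff systems, the number of simulations used by the method is optimal among all algorithms up to a factor $1/(\eps\tau)$ and logarithms, provided $\eps\log(1/(\eps\tau))$ is small.
When $\eps\leq\tau^{1+1/k}$ for a fixed $k$, the smallest specification-independent abstraction has $\Theta(\eps^{-n}\tau^{-(n+1)/2})$ symbols in the worst case, while those with disjoint symbols or interval symbols need $\Theta(\eps^{-n}\tau^{-n})$.
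For bounded Lipschitz control-affine systems with a convex control set, a period of order $\eps$ and $O(\eps^{-3n/2})$ lattice points reproduce, up to a margin of order $\eps$, every sample-and-hold controller, however fast.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec intro}
Abstraction-based synthesis replaces a continuous system by a finite transition system, solves a game on it, and transfers the winning strategy back~\cite{tabuada}.
Its cost depends on two design parameters, the sampling period $\tau$ and the size $\eta$ of the cells.
The hierarchical method of Meyer and Dimarogonas~\cite{md} reduces this cost by fixing a discrete plan first and splitting cells into smaller intervals only along that plan.
It leaves two choices to the user.
One is the sampling period, on which the authors point out that little is known.
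The other is the rule for splitting a cell.

These choices interact in an expensive way.
At each step, an abstraction forgets where the state lies in its cell, which acts as an additional disturbance of magnitude $\eta/\tau$.
A problem that is feasible with margin $\eps$ is therefore only guaranteed to be solved when $\eta$ is of order $\eps\tau$~\cite{liu19}.
The number of cells then contains a factor $\tau^{-n}$.
For accuracy $\eps$ in continuous time, $\tau$ is itself of order $\eps$, so that $\eps^{-2n}$ cells are used, as if the dimension had doubled.

In this paper, we remove half of the exponent in $\tau^{-n}$ by making the split a move of the controller.
The symbols are balls centered on a lattice.
Together with its control input, the controller chooses the radii of the balls that will cover the next reachable set, and the adversary then picks one of these balls.
A ball displaced toward a losing region can be given a smaller radius, and a ball displaced away from it a larger one.
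This cancels the quantization error to first order, and what remains is of order $\eta^2/\eps$ per step.

The results are the following.
They hold for compact input sets, a one-sided Lipschitz constant $L\geq1$ and $\tau\leq1/(4L)$, and their constants depend on the dimension.
\begin{enumerate}
\item Robust LTL synthesis can be carried out on a lattice with spacing of order $\eps\sqrt\tau$ (Theorem~\ref{th lattice}, Corollary~\ref{coro synthesis}). In particular, a plan that can be followed with margin is handled by a single backward pass.
\item An algorithm that learns the system from simulations needs, in the worst case, as many of them as this lattice has points, up to a factor $1/(\eps\tau)$ and logarithms (Theorem~\ref{th queries}). This bound assumes that $n\geq2$ and that $\eps\log(1/(\eps\tau))$ is small, and its examples are stiff.
\item A second construction gives an abstraction, valid for all specifications, with $O(\eps^{-n}\tau^{-(n+1)/2})$ symbols (Theorem~\ref{th wireframe}). When $\eps\leq\tau^{1+1/k}$ for a fixed $k$, this order is optimal in the worst case. In the same range, each of three usual features forces the order $\eps^{-n}\tau^{-n}$: disjoint symbols, interval symbols, or abstract inputs limited to those of the plant (Theorem~\ref{th symbols}).
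\item For bounded Lipschitz control-affine systems with a convex control set, sampling faster than order $\eps$ gains nothing beyond a margin of order $\eps$ (Theorem~\ref{th period}). The lattice then has $O(\eps^{-3n/2})$ points.
\end{enumerate}

The rest of the paper is organized in six sections.
Section~\ref{sec related} discusses earlier work and Section~\ref{sec problem} states the problem.
The two abstractions are built in Section~\ref{sec split}, and the lower bounds are proved in Section~\ref{sec lower}.
Section~\ref{sec period} applies the results to the choice of the sampling period and to a disturbed unicycle, and Section~\ref{sec conclu} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related work}
\label{sec related}
The closest results are those of Liu~\cite{liu17,liu19}, who places a finite abstraction between a nonlinear system and a slightly perturbed copy of it, and deduces that synthesis is robustly decidable.
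We use this notion of completeness, expressed with the alternating simulation relations of~\cite{alur,pt}.
The construction in~\cite{liu19} requires $\eta/\tau$ to be small compared with the margin, and suggests $\eta=\tau^2$.
For small periods, the approximately bisimilar models of incrementally stable systems~\cite{pgt,pt} similarly tie $\eta$ to $\eps\tau$.
Multi-scale abstractions~\cite{girard,hsu}, optimized aspect ratios~\cite{weber} and plan-guided refinement~\cite{md} can save many cells on a given example.
We are not aware of a result that lowers the worst-case exponent of $\tau$ for general systems with disturbances.
Lower bounds on the size of abstractions of autonomous systems were recently obtained from rate-distortion theory~\cite{dg}, for an average measure of accuracy over a finite horizon.

Several ideas below have a history elsewhere.
Letting the protagonist choose a cover of an abstract state is related to the focus operation in model checking~\cite{dams}, and overlapping ellipsoids serve as symbols in~\cite{egidio}.
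Linear interpolation produces an error term $\eta^2/\tau$ in semi-Lagrangian schemes with smooth solutions~\cite{falcone}.
Keeping the state close to a simulated guide by means of their squared distance is due to Krasovskii and Subbotin~\cite{ks}, and it extends to Markov chain guides~\cite{averboukh}.
These approximation results concern values and near-optimal strategies of games with a finite horizon or a discount.
Our contribution is to turn the same second-order cancellation into a finite game with worst-case guarantees for all LTL formulas, with no regularity assumed on value functions or winning sets.
The exponent $(n+1)/2$ is that of the volume of a spherical cap, familiar from convex approximation~\cite{barany}, and the matching lower bound adapts the fooling set method of communication complexity~\cite{kn}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Robust synthesis for sampled systems}
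\label{sec problem}
We write $|\cdot|$ for the Euclidean norm, $\B$ for the closed unit ball of $\R^n$, and $t_+=\max(t,0)$.
An interval of $\R^n$ is a product of $n$ real intervals.
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $n$ and on the constant $L$ below, and may change from line to line.

\subsection{System description}
Consider the system
\begin{equation}
\label{eq system}
\dot z=f(z,u,d),
\end{equation}
with state $z\in\R^n$, control $u\in\U$ and disturbance $d\in\D$, where $\U$ and $\D$ are non-empty compact sets, possibly finite.
The following assumption holds throughout.

\begin{assum}
\label{assum}
The map $f$ is continuous, locally Lipschitz in $z$ uniformly in $(u,d)$, and there is $L\geq1$ such that
$(z-z')\cdot(f(z,u,d)-f(z',u,d))\leq L|z-z'|^2$ for all $z,z',u,d$.
The margin and the period satisfy $0<\eps\leq1/4$ and $0<\tau\leq1/(4L)$.
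\end{assum}

The inequality holds in particular when the Jacobian of $f$ in $z$ is bounded, as in~\cite{md}.
Let $\Phi(t,z,u,\bd)$ be the solution from $z$ under a constant control $u$ and a piecewise continuous disturbance $\bd$.
It exists for all $t\geq0$, and Gr\"onwall's inequality gives
\begin{equation}
\label{eq growth}
|\Phi(\tau,z,u,\bd)-\Phi(\tau,z',u,\bd)|\leq\lambda|z-z'|,\qquad \lambda=e^{L\tau}\leq1+2L\tau.
\end{equation}

The sampled system $S_\tau$ and its perturbed version $S_\tau^\eps$ have the transitions
$$\delta_\tau(z,u)=\{\Phi(\tau,z,u,\bd)~|~\bd:[0,\tau]\rightarrow\D\},\qquad \delta_\tau^\eps(z,u)=\delta_\tau(z,u)+\eps\tau\B.$$
When $f$ is $L$-Lipschitz in $z$, each transition of $S_\tau^\eps$ is produced by an additive disturbance of norm at most $(1+L\tau)\eps$ in (\ref{eq system}), as one sees by adding a linear ramp to the trajectory.

\subsection{Specifications and abstractions}
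A strategy maps each finite sequence of states to an input.
It \emph{enforces} a formula from $z_0$ if all resulting state sequences satisfy this formula.
LTL formulas are written in positive normal form over regions of $\R^n$, the complement of a region being treated as another region.
They always contain a conjunct $\square\mathcal{Z}$, where $\mathcal{Z}$ is a bounded workspace.
The formula $\varphi_r$ is obtained from $\varphi$ by replacing each region $\pi$ with $\{z~|~z+r\B\subseteq\pi\}$.

\begin{problem}
\label{pb}
Given $\varphi$ and $z_0$, either return a strategy that enforces $\varphi$ on $S_\tau$ from $z_0$, or report correctly that no strategy enforces $\varphi_{2\eps}$ on $S_\tau^\eps$ from $z_0$.
\end{problem}

A transition system $S_a=(X_a,U_a,\delta_a,H)$ consists of a set $X_a$ of \emph{symbols}, a set $U_a(s)$ of inputs available at each symbol $s$, non-empty successor sets $\delta_a(s,a)\subseteq X_a$ for $a\in U_a(s)$, and outputs $H(s)\in\R^n$.

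\begin{definition}
\label{def abs}
$S_a$ is an \emph{$\eps$-abstraction} of $S_\tau$ if there are sets $Z_s,Z_s'\subseteq H(s)+\eps\B$, for $s\in X_a$, such that:
\begin{itemize}
\item[(A0)] the sets $Z_s\cap Z_s'$ cover $\R^n$;
\item[(A1)] for all $s$, $z\in Z_s$ and $a\in U_a(s)$, there is $u\in\U$ with $\delta_\tau(z,u)\subseteq\bigcup_{s^+\in\delta_a(s,a)}Z_{s^+}$;
\item[(A2)] for all $s$, $z\in Z_s'$ and $u\in\U$, there is $a\in U_a(s)$ such that $\delta_\tau^\eps(z,u)\cap Z_{s^+}'\neq\emptyset$ for every $s^+\in\delta_a(s,a)$.
\end{itemize}
Its \emph{size} is the number of symbols whose output lies in $[0,1]^n$.
\end{definition}

Conditions (A1) and (A2) are approximate alternating simulations. They express soundness and robust completeness, through the following standard argument.

\begin{lemma}
\label{lem transfer}
Let $z_0\in Z_{s_0}\cap Z_{s_0}'$.
If $\varphi_{2\eps}$ can be enforced on $S_\tau^\eps$ from $z_0$, then $\varphi_\eps$ can be enforced on the outputs of $S_a$ from $s_0$.
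Any strategy of $S_a$ that does so yields a strategy enforcing $\varphi$ on $S_\tau$ from $z_0$.
\end{lemma}
\begin{proof}
For the first claim, maintain a run of the given strategy on $S_\tau^\eps$ with $z_k\in Z'_{s_k}$.
Condition (A2) supplies the abstract input and, once $s_{k+1}$ is known, the state $z_{k+1}$.
For the second claim, maintain a run of the abstract strategy with $z_k\in Z_{s_k}$.
Condition (A1) supplies the control and, once $z_{k+1}$ is measured, the symbol $s_{k+1}$.
In both cases $|z_k-H(s_k)|\leq\eps$ for all $k$, and a formula in positive normal form remains true when more of its atoms hold.
\end{proof}

The classical $\eps$-abstraction partitions $\R^n$ into cubes $Z_s=Z_s'$ of diameter $\eps\tau/4$, uses a fine finite subset of $\U$, and takes as successors the cubes that meet the reachable set.
Its size is of order $(\eps\tau)^{-n}$.
Like the abstractions in~\cite{md}, it has the three properties below:
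\begin{itemize}
\item[(P1)] the sets $Z_s$ are pairwise disjoint;
\item[(P2)] the sets $Z_s$ are intervals;
\item[(P3)] $U_a(s)\subseteq\U$ for all $s$, and (A1) holds with $u=a$.
\end{itemize}
The constructions of the next section give up all three.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Abstractions with a controlled split}
\label{sec split}
We use a maximal radius $R$, a slack $\gamma$, a step $\kappa$ for the squared radii, and a lattice spacing $\eta$:
\begin{equation}
\label{eq param}
R=\frac{\eps}{16\sqrt n L},\qquad
\gamma=4L\tau R=\frac{\eps\tau}{4\sqrt n},\qquad
\kappa=\frac{R\gamma}{4},\qquad
\eta=2\sqrt{\frac{\kappa}{n}}=\frac{\eps\sqrt\tau}{8n\sqrt L}.
\end{equation}
From $4L\tau\leq1$ and (\ref{eq growth}), we have
\begin{equation}
\label{eq facts}
\gamma\leq R,\qquad 4\kappa\leq R^2,\qquad \lambda R\leq R+\gamma/2,\qquad (R-\gamma/2)^2\leq R^2-3\kappa.
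\end{equation}

\subsection{Reachability analysis and interpolation}
Reachable sets are only computed from the points of the lattice $\mathcal{G}=\eta\Z^n$.
For each $q\in\mathcal{G}$, take a finite set $\U_q\subseteq\U$ and, for each $u\in\U_q$, a finite union $E(q,u)$ of compact intervals, such that:
\begin{itemize}
\item[(E1)] $\delta_\tau(q,u)+\gamma\B\subseteq E(q,u)$ for all $u\in\U_q$;
\item[(E2)] for each $u\in\U$ there is $u'\in\U_q$ with $E(q,u')\subseteq\delta_\tau(q,u)+(\eps\tau-\gamma)\B$.
\end{itemize}
Such enclosures always exist.
By continuous dependence on $u$, we can choose $\U_q$ so that each $u\in\U$ has some $u'\in\U_q$ with $|\Phi(\tau,q,u,\bd)-\Phi(\tau,q,u',\bd)|\leq\eps\tau/4$ for all $\bd$.
Since $\gamma\leq\eps\tau/4$, it then suffices to cover $\delta_\tau(q,u')+\gamma\B$ by cubes of diameter $\eps\tau/4$ that meet it.
If $\U$ is finite and there is no disturbance, we can take $\U_q=\U$ and $E(q,u)=\Phi(\tau,q,u)+[-\gamma,\gamma]^n$, which costs one simulation.

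For $y\in\R^n$, let $w_q(y)=\prod_{i=1}^n(1-|y_i-q_i|/\eta)_+$ be the weights of multilinear interpolation.
For $v:\mathcal{G}\rightarrow\R$, write $Iv(y)=\sum_q w_q(y)v(q)$.
The weights form a probability distribution on $\mathcal{G}$ with mean $y$ and with variance at most $\eta^2/4$ in each coordinate.
Hence, for all $x,y\in\R^n$,
\begin{equation}
\label{eq variance}
\sum_q w_q(y)|x-q|^2\leq|x-y|^2+\kappa.
\end{equation}

\subsection{Lattice abstraction}
Let $\mathcal{V}=\kappa\Z\cap[0,R^2]$.
The symbols are the pairs $s=(q,\rho)$ with $q\in\mathcal{G}$ and $\rho\in\mathcal{V}\setminus\{0\}$, and we set
$$H(s)=q,\qquad Z_s=\{z~|~|z-q|^2<\rho\},\qquad Z_s'=\{z~|~|z-q|^2\leq R^2-\rho\}.$$
An input at $(q,\rho)$ is a pair $(u,v)$, made of a control $u\in\U_q$ and a \emph{split} $v:\mathcal{G}\rightarrow\mathcal{V}$, such that
\begin{equation}
\label{eq admissible}
Iv(y)>\kappa+(\lambda\sqrt\rho-\gamma)_+^2\qquad\text{for all }y\in E(q,u).
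\end{equation}
Its successors are the symbols $(p,v(p))$ such that $v(p)>0$ and $w_p(y)>0$ for some $y\in E(q,u)$.
By (\ref{eq admissible}), there is at least one.

\begin{theorem}
\label{th lattice}
Under Assumption~\ref{assum}, this transition system is an $\eps$-abstraction of $S_\tau$.
Its outputs lie on the lattice of spacing $\eps\sqrt\tau/(8n\sqrt L)$, with at most $1/(L\tau)$ symbols per lattice point.
\end{theorem}
\begin{proof}
The number of positive values in $\mathcal{V}$ is at most $R^2/\kappa=1/(L\tau)$, and $Z_s,Z_s'\subseteq q+\eps\B$ because $R\leq\eps$.

\emph{Condition (A0).}
Every $z$ has a lattice point $q$ with $|z-q|^2\leq n\eta^2/4=\kappa$.
Since $4\kappa\leq R^2$, we get $z\in Z_s\cap Z_s'$ for $s=(q,2\kappa)$.

\emph{Condition (A1).}
Let $z\in Z_{(q,\rho)}$, let $(u,v)$ be an input at $(q,\rho)$, and let $z^+=\Phi(\tau,z,u,\bd)$.
By (\ref{eq growth}), $z^+$ is within $\lambda\sqrt\rho$ of $\Phi(\tau,q,u,\bd)$.
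By (E1), there is thus $y\in E(q,u)$ with $|z^+-y|\leq(\lambda\sqrt\rho-\gamma)_+$.
Inequalities (\ref{eq variance}) and (\ref{eq admissible}) give
$$\sum_p w_p(y)|z^+-p|^2\leq(\lambda\sqrt\rho-\gamma)_+^2+\kappa<\sum_p w_p(y)v(p).$$
Hence $|z^+-p|^2<v(p)$ for some $p$ with $w_p(y)>0$.
The symbol $s^+=(p,v(p))$ is a successor and $z^+\in Z_{s^+}$.

\emph{Condition (A2).}
Let $z\in Z'_{(q,\rho)}$ and $u\in\U$, and take $u'$ from (E2).
For each $p\in\mathcal{G}$, let $v(p)$ be the largest positive $\rho'\in\mathcal{V}$ such that $Z'_{(p,\rho')}$ meets $\delta_\tau^\eps(z,u)$, and let $v(p)=0$ if there is none.
The successors of $(u',v)$ then have the property required in (A2), and it remains to check (\ref{eq admissible}).
The definition of $v$ gives
\begin{equation}
\label{eq paraboloid}
v(p)>R^2-|z^+-p|^2-\kappa\qquad\text{for all }p\in\mathcal{G},\ z^+\in\delta_\tau^\eps(z,u).
\end{equation}
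Put $t=|z-q|$ and fix $y\in E(q,u')$.
By (E2) and (\ref{eq growth}), $y$ is within $\eps\tau-\gamma+\lambda t$ of a point of $\delta_\tau(z,u)$.
So there is $z^+\in\delta_\tau^\eps(z,u)$ with $|z^+-y|\leq(\lambda t-\gamma)_+$.
Averaging (\ref{eq paraboloid}) for this $z^+$ with the weights $w_p(y)$ and using (\ref{eq variance}), we obtain
\begin{equation}
\label{eq lowerI}
Iv(y)>R^2-(\lambda t-\gamma)_+^2-2\kappa.
\end{equation}
Let $N=\lambda\sqrt{t^2+\rho}$, so that $0<N\leq\lambda R$.
For $0\leq a\leq N$ we have $(a-\gamma)_+\leq a(1-\gamma/N)_+$.
Applying this to $a=\lambda t$ and $a=\lambda\sqrt\rho$, and then using (\ref{eq facts}), gives
$$(\lambda t-\gamma)_+^2+(\lambda\sqrt\rho-\gamma)_+^2\leq(N-\gamma)_+^2\leq(R-\gamma/2)^2\leq R^2-3\kappa.$$
Together with (\ref{eq lowerI}), this proves (\ref{eq admissible}).
\end{proof}

\begin{remark}
The proof of (A1) only uses (E1).
Any over-approximation of the reachable sets, such as the monotonicity-based one in~\cite{md}, can thus be used after being enlarged by $\gamma$.
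Its accuracy matters for completeness only.
\end{remark}

\subsection{Synthesis algorithm}
There are many possible splits, but they never have to be enumerated.
A function $v:\mathcal{G}\rightarrow\mathcal{V}$ represents the set of symbols $[v]=\{(q,\rho)~|~0<\rho\leq v(q)\}$.
Let $\Pre v(q)$ be the largest positive $\rho\in\mathcal{V}$ such that
\begin{equation}
\label{eq pre}
\kappa+(\lambda\sqrt\rho-\gamma)_+^2<\max_{u\in\U_q}\ \min_{y\in E(q,u)}Iv(y),
\end{equation}
and let $\Pre v(q)=0$ if there is none.

The set $[\Pre v]$ consists exactly of the symbols that have an input whose successors all lie in $[v]$.
Indeed, if (\ref{eq pre}) holds, then $v$ itself can be used as the split.
Conversely, if all successors of $(u,v')$ lie in $[v]$, then $v'\leq v$ at every lattice point with a positive weight somewhere on $E(q,u)$.
Thus $Iv'\leq Iv$ on $E(q,u)$, and (\ref{eq pre}) follows from (\ref{eq admissible}).

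The minimum in (\ref{eq pre}) is a finite computation.
On the intersection of an interval with a lattice cell, $Iv$ is multi-affine and attains its minimum at a vertex.

The third layer of~\cite{md} asks for a controller that follows a plan $\sigma_0\sigma_1\dots\sigma_r$ of bounded sets, in the sense that $z_k\in\sigma_k$ for all $k$.
For $k\geq1$, let $\chi_k(q)=\max\mathcal{V}$ if $q+\eps\B\subseteq\sigma_k$.
Let $\chi_0(q)=\max\mathcal{V}$ if $\dist(q,\sigma_0)\leq\eps$.
These functions are zero elsewhere.
Algorithm~\ref{algo} then takes the place of the refinement loop.

\begin{algorithm2e}[tbh]
\KwData{The plan $\sigma_0\dots\sigma_r$ and the enclosures $E(q,u)$.}
$v_r=\chi_r$\\
\For{$k$ from $r-1$ to $0$}{
  $v_k=0$\\
  \ForAll{$q\in\mathcal{G}$ with $\chi_k(q)>0$}{
    $v_k(q)=\Pre v_{k+1}(q)$\\
    $C_k(q)=$ a control attaining the maximum in (\ref{eq pre}) for $v_{k+1}$
  }
}
\KwOut{The controls $C_k$ and the valid sets $V_k=\bigcup_q\{z~|~|z-q|^2<v_k(q)\}$.}
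\caption{Plan following on the lattice $\mathcal{G}$.\label{algo}}
\end{algorithm2e}

\begin{coro}
\label{coro synthesis}
Under Assumption~\ref{assum}, the following holds.
\begin{enumerate}
\item Problem~\ref{pb} is solved by a finite fixed-point computation on functions $v:\mathcal{G}\cap\mathcal{Z}\rightarrow\mathcal{V}$.
It uses the dynamics only through the enclosures $E(q,u)$ at the $O((\eps\sqrt\tau)^{-n})$ points $q\in\mathcal{G}\cap\mathcal{Z}$, where the constant depends on $n$, $L$ and $\mathcal{Z}$.
\item In Algorithm~\ref{algo}, if $k<r$ and $|z-q|^2<v_k(q)$, then $\delta_\tau(z,C_k(q))\subseteq V_{k+1}\subseteq\sigma_{k+1}$.
Moreover, $V_0$ contains every $z_0\in\sigma_0$ from which some strategy of $S_\tau^\eps$ ensures $z_k+2\eps\B\subseteq\sigma_k$ for $1\leq k\leq r$.
\end{enumerate}
\end{coro}
\begin{proof}
1) Symbols with output outside $\mathcal{Z}$ are losing for $\varphi_\eps$, so the game on $S_a$ is finite.
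After a product with a deterministic parity automaton for $\varphi_\eps$, it is solved by nested fixed points built from unions, intersections, sets defined by the outputs, and controllable predecessors~\cite{dealfaro}.
On sets of the form $[v]$, these operations are $\max$, $\min$ and $\Pre$.
Lemma~\ref{lem transfer} gives the first answer of Problem~\ref{pb} if $s_0$ is winning, and the second one otherwise.

2) The first claim is (A1) for the input $(C_k(q),v_{k+1})$, together with $R\leq\eps$.
For the second one, let $W_k$ be the set of states that occur at step $k$ under the given strategy.
We show by backward induction that $\rho\leq v_k(q)$ whenever $Z'_{(q,\rho)}$ meets $W_k$.
In this situation $q$ is within $\eps$ of $W_k$, so $\chi_k(q)>0$, which settles $k=r$.
For $k<r$, (A2) gives an input such that $Z'_{s^+}$ meets $W_{k+1}$ for each successor $s^+$.
All successors then lie in $[v_{k+1}]$, and so $\rho\leq\Pre v_{k+1}(q)=v_k(q)$.
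Taking $k=0$ and the symbol given by (A0) yields $z_0\in V_0$.
\end{proof}

\subsection{An abstraction with fewer symbols}
The lattice abstraction stores one number per lattice point, but as a transition system it has size $O(\eps^{-n}\tau^{-n/2-1})$.
The number of symbols can be lowered further by resolving only one coordinate finely at a time.
With $\alpha=\gamma/(4n)$ and $\beta=\sqrt{R\gamma}/n\geq\alpha$, let
$$Y=\bigcup_{i=1}^n\{y\in\R^n~|~y_i\in\alpha\Z,\ y_j\in\beta\Z\text{ for all }j\neq i\}.$$

\begin{lemma}
\label{lem lens}
If $|x-x'|\leq2R-\gamma$, then some $y\in Y$ is within $R$ of both $x$ and $x'$.
\end{lemma}
\begin{proof}
Write $x=m+e$ and $x'=m-e$, so that $|e|\leq R-\gamma/2$, and let $i$ maximize $|e_i|$.
We look for $y=m+t$.
For $j\neq i$, choose $t_j$ with $|t_j|\leq\beta/2$ and $m_j+t_j\in\beta\Z$.
Let $t^*=-\sum_{j\neq i}e_jt_j/e_i$, or $t^*=0$ if $e=0$, so that $|t^*|\leq(n-1)\beta/2$.
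Choose $t_i$ within $\alpha/2$ of $t^*$ with $m_i+t_i\in\alpha\Z$.
Then $2|t\cdot e|\leq\alpha R\leq\kappa$, and
$$|t|^2\leq(n-1)\beta^2/4+n^2\beta^2/4\leq n^2\beta^2/2=2\kappa.$$
By (\ref{eq facts}), $|t\pm e|^2\leq(R-\gamma/2)^2+3\kappa\leq R^2$.
\end{proof}

\begin{theorem}
\label{th wireframe}
Under Assumption~\ref{assum}, $S_\tau$ has an $\eps$-abstraction of size at most $C\eps^{-n}\tau^{-(n+1)/2}$, with finitely many inputs at each symbol.
\end{theorem}
\begin{proof}
Take $X_a=Y$, $H(s)=s$ and $Z_s=Z_s'=s+R\B$.
An input at $s$ is a pair $(\xi,u)\in Z_s\times\U$, and its successors are the points of $Y$ in $\delta_\tau^\eps(\xi,u)+R\B$.
Only finitely many successor sets occur at $s$, and one input per set can be kept.
Condition (A0) is Lemma~\ref{lem lens} with $x=x'$, and (A2) holds with $\xi=z$.

For (A1), let $z\in Z_s$ and apply the control $u$ of the input $(\xi,u)$.
For each $\bd$, the points $z^+=\Phi(\tau,z,u,\bd)$ and $\Phi(\tau,\xi,u,\bd)$ are at most $2\lambda R\leq2R+\gamma$ apart.
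Since $\eps\tau\geq2\gamma$, some $x'\in\delta_\tau^\eps(\xi,u)$ satisfies $|z^+-x'|\leq2R-\gamma$.
Lemma~\ref{lem lens} then gives a successor $s^+$ with $z^+\in Z_{s^+}$.

The size is at most $n(1+1/\alpha)(1+1/\beta)^{n-1}$, where $\alpha$ is of order $\eps\tau$ and $\beta$ of order $\eps\sqrt\tau$.
\end{proof}

This abstraction has many inputs per symbol.
It determines how many symbols are needed, while Theorem~\ref{th lattice} is the construction meant for computation.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower bounds}
\label{sec lower}

\subsection{Number of simulations}
For a system with finite $\U$ and no disturbance, a \emph{simulation} is a query of the value $\Phi(\tau,z,u)$ at a chosen pair $(z,u)$.
Corollary~\ref{coro synthesis} solves Problem~\ref{pb} with $O((\eps\sqrt\tau)^{-n})$ simulations per control value.
The next bound applies to all algorithms, including adaptive, randomized and specification-guided ones.

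\begin{theorem}
\label{th queries}
For each $n\geq2$ there is $c>0$ with the following property.
Let $L=1$, $\eps\log(1/(\eps\tau))\leq c$, $\U=\{-1,1\}^{n-1}\cup\{0\}$, $\varphi=\square[-2,2]^n$ and $z_0=(0,\dots,0,1)$.
Suppose that an algorithm accesses the system only through simulations, and solves Problem~\ref{pb} with probability at least $2/3$ for every undisturbed system satisfying Assumption~\ref{assum}.
Then its worst-case number of simulations is at least
$$c\,\frac{\eps\tau}{\log^{n-1}(1/(\eps\tau))}\,(\eps\sqrt\tau)^{-n}.$$
\end{theorem}
\begin{proof}
Let $\ell=\lceil\log_2(3\sqrt n/(\eps\tau))\rceil$, $m=\ell+1$ and $h=4m\eps$.
For $c$ small enough, $h\leq1/2$.
Write $z=(y,x)\in\R^{n-1}\times\R$ and consider
$$\dot y=\frac{\ln2}{\tau}(u-y),\qquad
\dot x=\begin{cases}-\eps+\psi(y,x)&\text{if }u=0,\\-\eps&\text{otherwise.}\end{cases}$$
For the \emph{reference system} $\psi=0$, the formula $\varphi$ cannot be enforced.
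For a unit vector $y^*\in\R^{n-1}$ and $x^*\in[0,1]$, let $\Sigma$ be the segment from $y^*/2$ to $y^*$, and define a \emph{modified system} by
$$\psi(y,x)=\left(h-\dist(y,\Sigma)/\sqrt\tau-|x-x^*|/2\right)_+.$$
It satisfies Assumption~\ref{assum} with $L=1$, because for all $a,b\geq0$,
$$-\frac{\ln2}{\tau}a^2+b\Big(\frac{a}{\sqrt\tau}+\frac b2\Big)\leq\Big(\frac1{4\ln2}+\frac12\Big)b^2\leq b^2.$$

We first show that $\varphi_{2\eps}$ can be enforced on $S_\tau^\eps$ for each modified system.
One step maps $y$ to $(y+u)/2$ up to an error $\eps\tau$, so all coordinates of $y$ stay below $1+2\eps\tau\leq9/8$ in absolute value.
Every number in $[-1,1]$ is within $2^{-\ell}$ of a sum $\sum_{j=1}^\ell\pm2^{-j}$.
Hence $\ell$ non-zero controls bring $y$ within $3\sqrt n\,2^{-\ell}+2\eps\tau\leq3\eps\tau$ of $y^*$.
The strategy repeats cycles made of these $\ell$ steps and one \emph{decision step}.
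At a decision step, it applies $u=0$ if $x\leq x^*$, and a non-zero control otherwise.

Apart from the contribution of $\psi$, each step lowers $x$ by an amount in $[0,2\eps\tau]$, and each cycle by at most $2m\eps\tau=h\tau/2$.
We claim that $x\geq x^*-h\tau/2$ at every decision step.
This is true at the first one, and after any decision step with $x>x^*$.
Suppose that $x\in[x^*-h\tau/2,x^*]$ at a decision step.
During the following period, we have $|x(t)-x^*|\leq h\tau\leq h/4$ and $\dist(y(t),\Sigma)\leq3\eps\tau$.
Thus $h\geq\psi\geq h-3\eps\sqrt\tau-h/8\geq h/2$.
The term $\psi$ then adds between $h\tau/2$ and $h\tau$ to $x$, which proves the claim.
It follows that $x$ stays in $[x^*-h\tau,\max(1,x^*+h\tau)]$.
The state remains in $[-3/2,3/2]^n$, and $\varphi_{2\eps}$ holds.

We now count.
On the support of $\psi$, we have $\dist(y,\Sigma)\leq h\sqrt\tau\leq1/4$.
Therefore $y\neq0$, $\big|y/|y|-y^*\big|\leq4h\sqrt\tau$ and $|x-x^*|\leq2h$ on this support.
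Let $y^*$ range over a maximal set of unit vectors more than $8h\sqrt\tau$ apart, and $x^*$ over $5h\Z\cap[0,1]$.
This gives $N\geq c\,h^{-1}(h\sqrt\tau)^{-(n-2)}$ modified systems.
A simulation of the reference system with $u=0$ keeps the direction of $y$ fixed and changes $x$ by $\eps\tau<h$, so its trajectory meets at most one of the $N$ supports.
All the other modified systems return the same answer as the reference system, and all of them do so when $u\neq0$.

Run an algorithm with at most $T$ simulations on the reference system.
For some modified system, the probability that one of the answers would have been different is at most $T/N$.
Since the two systems require opposite conclusions, $T/N\geq1/3$.
\end{proof}

\begin{remark}
These examples are stiff, since they contract at a rate of order $1/\tau$.
If $f$ itself has a bounded Lipschitz constant, its values on a grid of spacing of order $\eps$ determine it to within $\eps$.
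Theorem~\ref{th queries} makes no claim about this smaller class. The next result applies already to constant vector fields.
\end{remark}

\subsection{Number of symbols}
The following lemma puts no restriction on the shapes of the sets $Z_s$ and $Z_s'$, or on the meaning of the abstract inputs.

\begin{lemma}
\label{lem fooling}
Consider $\dot z=u$ with $\U\subseteq\R^n$ finite, and let $g>0$.
Suppose that distinct points of $\tau\U$ are more than $5\eps$ apart, and that every vector of $[-\eps,\eps]^n$ is within $g$ of a sum of at most $g/(\eps\tau)$ elements of $\tau\U$.
Then every $\eps$-abstraction of $S_\tau$ has size at least $c\,\eps^{-n}(\eps/g)^{(n+1)/2}$.
If it has one of the properties (P1), (P2), (P3), its size is at least $c\,g^{-n}$.
\end{lemma}
\begin{proof}
Place $\lfloor1/(4\eps)\rfloor^n$ disjoint open cubes of side $4\eps$ in $[0,1]^n$.
In one of them, let $Q$ and $Q^\circ$ be the concentric closed cubes of sides $\eps$ and $\eps/2$.
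A symbol such that $Z_s$ meets $Q$ has its output in the open cube, so it suffices to count these symbols.
There is at least one by (A0), which settles the case $g>\eps/4$.
Assume now that $g\leq\eps/4$.

A \emph{chain} is a triple $(z',s,z)$ with $z'\in Z_s'$ and $z\in Z_s$.
Its \emph{offset} $z-z'$ has norm at most $2\eps$.
The chain is \emph{based in $Q$} if $z\in Q$. Such chains exist by (A0).

\emph{Moving a chain.}
Take a chain $(z',s,z)$ and $u\in\U$, and let $a$ be given by (A2) for $z'$ and $u$.
By (A1), there are $\tilde u\in\U$ and $s^+\in\delta_a(s,a)$ with $z+\tau\tilde u\in Z_{s^+}$.
By (A2), there is $b$ with $|b|\leq\eps\tau$ such that $(z'+\tau u+b,s^+,z+\tau\tilde u)$ is a chain.
Comparing the two offsets gives $\tau|\tilde u-u|\leq5\eps$, hence $\tilde u=u$.
The point $z$ has thus moved by $\tau u$, and the offset by at most $\eps\tau$.

Now fix a chain based in $Q$, with offset $e$.
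By repeating this step, we obtain for each $x\in Q^\circ$ a chain $(\hat x-e_x,s_x,\hat x)$ with
\begin{equation}
\label{eq transport}
|\hat x-x|\leq g,\qquad|e_x-e|\leq g.
\end{equation}
It is based in $Q$.
In each case below, we choose the initial chain so that the sets on which $x\mapsto s_x$ is constant are small.

\emph{General case.}
Let $\mu$ be the supremum of the norms of the offsets of chains based in $Q$, and choose the initial chain with $|e|\geq\mu-g$.
Suppose that $s_x=s_y$ and put $t=x-y$.
Then $(\hat y-e_y,s_x,\hat x)$ and $(\hat x-e_x,s_x,\hat y)$ are also chains based in $Q$.
By (\ref{eq transport}), their offsets are within $3g$ of $e+t$ and $e-t$, so that
$$|e\pm t|\leq|e|+4g.$$
The component of $t$ along $e$ (along any fixed direction if $e=0$) is therefore at most $4g$ in absolute value.
The parallelogram identity gives $|t|^2\leq8g|e|+16g^2\leq20g\eps$.
Each set on which $s_x$ is constant thus lies in a cylinder of volume at most $Cg(g\eps)^{(n-1)/2}$.
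These cylinders cover $Q^\circ$, so there are at least $c(\eps/g)^{(n+1)/2}$ of them.

In the remaining cases, we show that $s_x=s_y$ implies $|\hat x-\hat y|\leq Cg$.
By (\ref{eq transport}), this gives at least $c(\eps/g)^n$ symbols.

\emph{Case (P2).}
Let $\mathbf{1}=(1,\dots,1)$, and choose the initial chain so that $\mathbf{1}\cdot e$ is within $g$ of its supremum over chains based in $Q$.
If $s_x=s_y$, the componentwise maximum $p$ of $\hat x$ and $\hat y$ belongs to the interval $Z_{s_x}\cap Q$.
Hence $(\hat x-e_x,s_x,p)$ is a chain based in $Q$, and $\mathbf{1}\cdot(p-\hat x)\leq(1+\sqrt n)g$.
The same holds for $\hat y$.
Adding the two inequalities gives $\sum_i|\hat x_i-\hat y_i|\leq2(1+\sqrt n)g$.

\emph{Cases (P1) and (P3).}
When a chain is moved, the same symbol $s^+$ can now be used for all $z'\in Z_s'$.
Under (P1), it is the only symbol with $z+\tau u\in Z_{s^+}$.
Under (P3), we have $a=\tilde u=u$ whatever $z'$ is, and (A2) applies to every successor of $(s,u)$.
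Consequently, if the initial chain is $(z',s,z)$, the sets $F=z-Z_s'$ and $F_x=\hat x-Z'_{s_x}$ satisfy $F\subseteq F_x+g\B$.

Let $h_F(p)=\sup_{w\in F}p\cdot w$.
Define the \emph{width} of $F$ as the sum of $h_F(p)$ over the $2n$ signed coordinate vectors $p$. It is unchanged by translations and by $F\mapsto-F$.
Choose the initial chain so that the width of $Z_s'$ is within $g$ of its supremum over chains based in $Q$.
The $2n$ differences $h_{F_x}(p)-h_F(p)$ are each at least $-g$, and their sum is at most $g$.
They all lie in $[-g,2ng]$.
If $s_x=s_y$, then $F_x=F_y+\hat x-\hat y$, and so $|\hat x_i-\hat y_i|\leq(2n+1)g$ for all $i$.
\end{proof}

\begin{theorem}
\label{th symbols}
Let $0<\eps,\tau\leq1/4$ and consider the system $\dot z=u$.
\begin{enumerate}
\item Let $k$ be a positive integer with $\eps\leq\tau^{1+1/k}$.
There is a finite set $\U\subseteq[-49k,49k]^n$, depending on $\eps$ and $\tau$, for which every $\eps$-abstraction has size at least $c\,\eps^{-n}\tau^{-(n+1)/2}$.
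Every $\eps$-abstraction with one of the properties (P1), (P2), (P3) has size at least $c\,\eps^{-n}\tau^{-n}$.
Here $c$ depends only on $n$ and $k$.
\item For each $\theta>0$, there is a single finite set $\U$ for which both bounds hold, multiplied by $\eps^\theta$, whenever $\tau\geq C\eps$.
Here $c$ and $C$ depend only on $n$ and $\theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Let $M=\lceil\tau/\eps\rceil$, so that $M^{-k}\leq\tau$.
List the numbers $\eps aM^{-j}$, for integers $|a|\leq M$ and $1\leq j\leq k$, as $\omega_1,\dots,\omega_P$.
We have $|\omega_i|\leq\eps$ and $P\leq6k\tau/\eps$.
Define $\U$ by
$$\tau\U=\Gamma^n,\qquad\Gamma=\{8i\eps,\ \omega_i-8i\eps~|~1\leq i\leq P\}.$$
The elements of $\Gamma$ are at least $6\eps$ apart and at most $49k\tau$ in absolute value.
Each $\omega_i$ is a sum of two of them.
By expansion in base $M$, every number in $[-\eps,\eps]$ is within $\eps M^{-k}\leq\eps\tau$ of a sum of exactly $2k$ elements of $\Gamma$.
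Lemma~\ref{lem fooling} thus applies with $g=(2k+\sqrt n)\eps\tau$.

2) Choose an integer $k$ such that $b=2^{1/k}-1\leq3^{-n/\theta}$.
Let $\Gamma=\{0\}\cup\{\pm2^{j/k}~|~0\leq j<k\}$ and $\U=\Gamma^n$.
The points of $\tau\U$ are more than $5\eps$ apart when $\tau\geq C\eps$.
Multiplying an element of $\Gamma$ by $2^{1/k}$ gives a sum of at most two elements of $\Gamma$, so $b^j$ is a sum of at most $3^j$ of them.
Let $J$ be the smallest integer with $b^J\leq\eps$.
By greedy expansion, every number in $[-1,1]$ is within $\eps$ of some $\sum_{j=1}^Ja_jb^j$ with integers $|a_j|\leq1/b$.
This is a sum of at most $3^{J+1}/b\leq C\eps^{-\theta/n}$ elements of $\Gamma$.
Since $[-\eps,\eps]\subseteq\tau[-1,1]$, Lemma~\ref{lem fooling} applies with $g=C\eps^{1-\theta/n}\tau$.
\end{proof}

The two bounds in part 1) match Theorem~\ref{th wireframe} and the classical construction, respectively.

\begin{remark}
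Theorem~\ref{th symbols} concerns abstractions that do not depend on the specification.
Interval partitions can be just as large for a single formula.
Let $\dot z=d$, where $\D$ is the convex hull of the coordinate vectors multiplied by $2\sqrt n\,\eps$, and ask to reach $\{\mathbf{1}\cdot z\geq2n\}$ from all of $[0,1]^n$.
In $S_\tau^\eps$, each step has length at most $3\sqrt n\,\eps\tau$ and increases $\mathbf{1}\cdot z$ by at least $\sqrt n\,\eps\tau$.
Corollary~\ref{coro synthesis} therefore certifies the formula on a large enough fixed workspace.
In a partition abstraction, however, an interval with a side longer than $2\sqrt n\,\eps\tau$ is its own successor, and it is losing if it meets $[0,1]^n$.
At least $c(\eps\tau)^{-n}$ intervals are then needed, whichever cells are selected and however they are split.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
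\section{Application to the choice of the sampling period}
\label{sec period}

\subsection{Control-affine systems}
The period has been given so far.
We now show that a period proportional to the margin is sufficient for control-affine systems.
The proof is a variant of control with a guide~\cite{ks}, in which the guide runs one period late.

\begin{theorem}
\label{th period}
Let $f(z,u,d)=f_0(z,d)+G(z)u$, where $\U$ is convex and $f_0$, $G$ are bounded and globally Lipschitz in $z$, uniformly in $d$.
There is $c_0>0$, depending only on the system, such that the following holds for $\tau\leq c_0\eps$.
Let $K$ be a sample-and-hold controller with any period and any memory, and let $z_0\in\R^n$.
Then $S_\tau^\eps$ has a strategy such that, for each of its runs $(z_k)$ from $z_0$, some trajectory $\xi$ of
\begin{equation}
\label{eq guide}
\dot\xi=f(\xi,u,d)+w,\qquad|w|\leq2\eps,\qquad\xi(0)=z_0,
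\end{equation}
in closed loop with $K$ satisfies $|\xi(t)-z_k|\leq\eps$ for all $k$ and all $t\in[k\tau,(k+1)\tau]$.
\end{theorem}
\begin{proof}
Constants in this proof depend on the system.
The strategy starts with any $u_0\in\U$.
At step $k$, it has computed $\xi$ on $[0,k\tau]$ and a control $u_k$, which it applies.
Let
$$e_k=\xi(k\tau)-z_k-\tau G(z_k)u_k,$$
and choose $w_k$ with $|w_k|\leq2\eps$ and $|e_k+\tau w_k|=(|e_k|-2\eps\tau)_+$.
After observing $z_{k+1}$, the strategy selects $\bd_k$ and $b_k$, with $|b_k|\leq\eps\tau$, such that $z_{k+1}=\Phi(\tau,z_k,u_k,\bd_k)+b_k$.
It extends $\xi$ to $[k\tau,(k+1)\tau]$ in closed loop with $K$, under the disturbances $\bd_k$ and $w_k$.
It then takes for $u_{k+1}$ the mean of the control used by $K$ on this interval, which belongs to $\U$ by convexity.

Freeze the state at $z_k$ in both vector fields, and put $F_k=\int_0^\tau f_0(z_k,\bd_k(t))\,dt$.
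Up to errors of norm at most $C\tau(|e_k|+\tau)$, the increments of $\xi$ and $z$ over this step are
$$F_k+\tau G(z_k)u_{k+1}+\tau w_k\qquad\text{and}\qquad F_k+\tau G(z_k)u_k+b_k.$$
Since $|z_{k+1}-z_k|\leq C\tau$, subtracting them gives
$$|e_{k+1}|\leq(|e_k|-2\eps\tau)_++\eps\tau+C\tau(|e_k|+\tau).$$
Let $C_0\geq1$ be a bound on $|G(z)u|$, so that $|e_0|\leq C_0\tau$.
If $|e_k|\leq C_0\tau$ and $C(C_0+1)\tau\leq\eps$, then $|e_{k+1}|\leq\max(|e_k|,2\eps\tau)\leq C_0\tau$.
By induction, $|\xi(k\tau)-z_k|\leq2C_0\tau$ for all $k$.
As $\dot\xi$ is bounded, the claim follows for $c_0$ small enough.
\end{proof}

Decrease $c_0$ if necessary, so that $c_0L\leq1$ and $c_0\sup|f|\leq1$.
Combining Theorems~\ref{th lattice} and~\ref{th period} with the proof of Lemma~\ref{lem transfer} gives the next result.

\begin{coro}
\label{coro continuous}
For the systems of Theorem~\ref{th period} and $\tau=c_0\eps$, the lattice abstraction uses $O(\eps^{-3n/2})$ lattice points per unit volume.
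For every sample-and-hold controller $K$ and every $z_0$, it has a strategy whose outputs stay within $2\eps$ of a closed-loop trajectory of (\ref{eq guide}).
Each of its strategies can be implemented on (\ref{eq system}) with the state within $2\eps$ of the current output at all times.
\end{coro}

The order $\eps$ for the period cannot be increased in Theorem~\ref{th period}.
For the scalar system $\dot z=u+d$ with $|u|\leq2$ and $|d|\leq1$, a fast enough controller keeps $|\xi|\leq\eps$ from $z_0=0$.
With period $\tau$, the successors of any state fill an interval of length at least $2\tau$, so the conclusion of the theorem requires $\tau\leq2\eps$.

\subsection{Disturbed unicycle}
The robot in~\cite{md} has state $(x,y,\theta)$, control $u=(\nu,\omega)$ and vector field $f=(\nu\cos\theta,\nu\sin\theta,\omega)+d$, where $\D$ is an interval of $\R^3$.
Take $\U=[-0.5,0.5]\times[-0.3,0.3]$, the convex hull of the controls used there, and regard $\theta$ as a real variable.
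Then $f$ is $1$-Lipschitz in $z$ and in $u$, and Theorem~\ref{th period} applies.

Let $M=\sup|f|$.
The set $\delta_\tau(q,u)$ is within Hausdorff distance $M\tau^2/2$ of $q+\tau(f(q,u,0)+\D)$, so the single interval
$$E(q,u)=q+\tau(f(q,u,0)+\D)+(\gamma+M\tau^2/2)[-1,1]^3$$
satisfies (E1).
Suppose that $\U_q$ is an $\eps/4$-net of $\U$ and that $\tau\leq\eps/(6M)$.
Then (E2) also holds, because the excess of $E(q,u')$ over $\delta_\tau(q,u)$ is at most
$$\eps\tau/4+\sqrt3\,\gamma+(1+\sqrt3)M\tau^2/2<3\eps\tau/4\leq\eps\tau-\gamma.$$
With $\tau$ proportional to $\eps$, enclosures are therefore computed at $O(\eps^{-9/2})$ points, compared with order $\eps^{-6}$ cells for the classical construction.

\subsection{Final comments}
The spacing is larger than the classical one by a factor of order $(L\tau)^{-1/2}$, and the constants in (\ref{eq param}) have not been optimized.
The gain concerns systems that are sampled quickly compared with their dynamics.
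The long period used in the simulations of~\cite{md} is outside this range, and no numerical comparison is claimed here.
The savings also concern the synthesis only: the resulting controller still reads the continuous state to decide which ball contains it.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec conclu}
The first contribution of this paper is a sound and robustly complete synthesis method for one-sided Lipschitz systems with disturbances, in which the controller chooses how each reachable set is split.
It works on a lattice with spacing of order $\eps\sqrt\tau$, where the classical construction needs $\eps\tau$.
The second contribution shows, in the worst case and in the parameter ranges of Section~\ref{sec lower}, that the exponent $n/2$ of $1/\tau$ is correct up to an additive constant, both for the number of simulations and for the number of symbols.
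For specification-independent abstractions, it cannot be reached with partitions, with intervals, or with the inputs of the plant alone.

Two questions remain open.
One is whether non-stiff systems admit a synthesis algorithm, not based on a single abstraction, whose running time has a smaller exponent.
The other is whether the exponent $3n/2$ in Corollary~\ref{coro continuous} is optimal for control-affine systems with convex controls, to which the lower bounds above do not apply.

\end{document}
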